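# Simpler Strong Low-Diameter Decompositions from Approximate Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dou, Götte, Hillebrandt, Scheideler, and Werthmann [ITCS '25] showed that $\tilde O(1)$ approximate shortest path computations and minor aggregations suffice to partition an undirected graph with polynomially bounded edge lengths into clusters of strong diameter at most $\mathcal D$. An edge $e$ is cut with probability $O(\ell_e\log n/\mathcal D)$ in general, and with probability $O(\ell_e\log\log n/\mathcal D)$ if the graph is universally $\tilde O(1)$-path separable. We give short, self-contained proofs of both theorems.

Two observations do most of the work. First, approximate balls grown along the binary digits of their radius are nested, so we can analyze them by counting radii. Second, a process that rarely cuts edges can meet a short path in only a few clusters. Hence carving single balls at random points of random paths soon exhausts a path separator, and no separator has to be constructed. The same proof gives cut probability $O(\ell_e(\log r+\log\log n)/\mathcal D)$ in $K_r$-minor-free graphs with $\tilde O(r^2)$ such operations, without the graph minor structure theorem.

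## 1. Introduction

A low-diameter decomposition partitions a graph into clusters of small diameter so that short edges rarely run between clusters. Throughout, $G=(V,E,\ell)$ is an undirected graph with $n\ge2$ nodes and edge lengths in $[1,W]$, where $W\le n^{O(1)}$. The *strong diameter* of a node set $K$ is the diameter of the induced subgraph $G[K]$. For a subgraph $H$, we write $d_H$ for its metric and $B_H(S,q)$ for the set of nodes within distance $q$ of $S$ in $H$.

**Definition 1 (Low-Diameter Decomposition).** An *LDD with strong diameter $\mathcal D$ and quality $\alpha$* is a random partition of $V$ into clusters such that:

1. Every cluster has strong diameter at most $\mathcal D$.
2. Every edge $e$ is *cut*, that is, has its endpoints in different clusters, with probability $O(\alpha\ell_e/\mathcal D)$.

Quality $O(\log n)$ is best possible in general [Bar96]. One can do better in the following class, which includes planar graphs and graphs of bounded treewidth.

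**Definition 2 ($k$-Path Separability [AG06]).** A weighted graph $G$ is *$k$-path separable* if there are families of paths $\mathcal P_1,\mathcal P_2,\dots$, with at most $k$ paths in total, such that:

1. The paths of $\mathcal P_i$ are shortest paths in the graph obtained by deleting the nodes of $\mathcal P_1,\dots,\mathcal P_{i-1}$.
2. After all families are deleted, every component has at most half of the nodes of $G$ and is again $k$-path separable.

The graph is *universally* $k$-path separable if this holds for every choice of edge lengths.

### 1.1. Applications of LDDs

LDDs supply the divide step in constructions of tree embeddings and low-stretch spanning trees [Bar96, REGH22]. Strong diameter lets an algorithm recurse on a cluster without using nodes outside it. See [DGH+25] for further applications.

### 1.2. The Model of Computation

We use the two primitives of [DGH+25]. As in that paper, a primitive may be applied to disjoint subgraphs simultaneously, and this counts as one call.

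**Definition 3 (Approximate SetSSP).** The input is a subgraph $H$ of $G$ and a source set $S$. The subgraph may be extended by a virtual node with edges of polynomially bounded length. The output is a forest rooted in $S$ that spans the nodes reachable from $S$. Each of these nodes $v$ learns its parent and its *depth* $t(v)$, the length of its forest path to $S$, where $t(v)\le(1+\epsilon)\,d_H(S,v)$. Unreachable nodes have depth $\infty$.

In a *minor aggregation*, some edges are marked, and every connected component of marked edges computes the sum or the minimum of $\tilde O(1)$-bit values held by its nodes. We also count one exchange of such values between neighbors as an aggregation. Nodes have $O(\log n)$-bit identifiers and know $n$, $W$, and $\mathcal D$.

We count calls to these primitives. For their cost in CONGEST, PRAM, and HYBRID, see [RGH+22] and [DGH+25, Section 1.2].

### 1.3. Related Work

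**General graphs.** Bartal [Bar96] carves balls with exponential radii one at a time. Miller, Peng, and Xu [MPX13] obtain a parallel algorithm from random shifts. Both use exact distances.

Becker, Emek, and Lenzen [BEL20] need only approximate distances. They cluster by random shifts, shrink the clusters, regrow them by *blurry ball growing*, and repeat. This gives quality $O(\log n)$ with weak diameter, meaning that distances are measured in $G$. Rozhoň, Elkin, Grunau, and Haeupler [REGH22] blur by flipping one coin per distance scale, and they obtain deterministic strong decompositions of polylogarithmic quality. The smooth distances of [RHM+23] give another way to blur. Dou et al. [DGH+25] reach strong diameter and quality $O(\log n)$ by observing that, with constant probability, a node's whole path to its center survives the shrinking. Recent work uses approximate shifts for minimum weight cycles [CCD+26] and blurring for dynamic weak decompositions [DP26].

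**Restricted graphs.** Kamma and Krauthgamer [KK17] obtain weak diameter and quality $O(\log k+\log\log n)$ sequentially, by carving balls along given path separators. Graphs without a $K_r$ minor admit quality $O(r)$ with strong diameter [Fil19] and $O(\log r)$ with weak diameter [CF25], both building on [AGG+19]. For fixed $r$, recursive path separators of polylogarithmic depth can be found sequentially in near-linear time [Wło26].

The closest work is again [DGH+25]. It samples random paths to build a weak separator, grows a *backbone cluster* around it, places nets on the paths, refines the cluster around the net points, and repeats on the nodes that are left.

### 1.4. Our Contribution & Structure of This Paper

We reprove the two main theorems of [DGH+25].

**Theorem 1 (General Graphs).** *Let $G$ be undirected with lengths in $[1,n^{O(1)}]$, and let $\mathcal D>0$. An LDD with strong diameter $\mathcal D$ and quality $O(\log n)$ can be computed with $O(\log^2 n)$ minor aggregations and $(1+\epsilon)$-approximate SetSSP computations, where $\epsilon=\Theta(1/\log n)$.*

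**Theorem 2 ($k$-Path Separable Graphs).** *Suppose in addition that $G$ is universally $k$-path separable for a given $k$. Then an LDD with strong diameter $\mathcal D$ and quality $O(\log k+\log\log n)$ can be computed with $O(k\log^7n)$ calls to the same primitives. If instead $G$ is $K_r$-minor-free for a given $r$, then $O(r^2\log^6 n)$ calls yield quality $O(\log r+\log\log n)$.*

For $k\in\tilde O(1)$, this is quality $O(\log\log n)$ with $\tilde O(1)$ calls. The precision $\epsilon\in O(1/\log^2n)$ assumed in [DGH+25] is more than we need. The diameter bound and the number of calls hold in every run.

For Theorem 1, we keep the outline of [BEL20, DGH+25] and simplify its parts. Our ball growing procedure is essentially that of [REGH22], but we analyze it by showing that its possible outputs are nested. Strong diameter then follows from one chain of inequalities along the computed tree.

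For Theorem 2, the algorithm itself becomes simpler. We take three ideas from [DGH+25]: separators can be trimmed to bounded length, a path between random nodes is likely to cross them, and Theorem 1 can be interleaved at a larger scale. However, every cluster we output is just a ball around one node. This removes the separator construction, the backbone clustering, the nets, the refinement phase, and the clustering theorem for sparse sets of centers.

Section 2 proves Theorem 1. Section 3 shows that short separators exist, and Section 4 proves Theorem 2. The proofs use no external results.

**Conventions.** We fix
$$L:=\lceil\log_2(4nW)\rceil\ge3,\qquad \epsilon:=\frac1{15L}.$$
If $\mathcal D\ge nW$, the connected components form an LDD that cuts no edge. We therefore assume $\mathcal D<nW<2^L$. A *geometric variable* $g$ takes values in $\{0,1,\dots\}$ with $\Pr[g\ge i]=2^{-i}$. A node set *touches* an edge if it contains at least one endpoint, and *splits* it if it contains exactly one.

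## 2. Strong LDDs for General Graphs

We first build a substitute for exact balls. We then use it to cluster each node with constant probability, and repeat.

### 2.1. Nested Balls from Approximate Shortest Paths

To compute $\mathsf{Grow}_H(S,q)$, run SetSSP from $S$ in $H$ and keep the nodes of depth at most $(1+\epsilon)q$. This set contains $B_H(S,q)$. It is closed under taking parents, so each of its nodes is joined to $S$ within the set by a path of length at most $(1+\epsilon)q$.

Let $q_j:=(2+\epsilon)^j$. For an integer *radius* $0\le a<2^L$, we define the following procedure, which makes at most $L$ calls.

> $\mathsf{Ball}_H(S,a)$: Start with $A:=S$. For $j=L-1,\dots,0$, if bit $j$ of $a$ is $1$, replace $A$ by $\mathsf{Grow}_H(A,q_j)$. Return $A$.

To compare different radii, we fix any random bits of the SetSSP routine in advance. Two runs whose radii agree above bit $j$ are then identical until they reach step $j$. This is the only consistency between calls that we use. It also holds when step $j$ is a single call serving several disjoint subgraphs, once the radii in the other subgraphs are fixed.

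**Lemma 1 (Nested Balls).** *The sets $S_a:=\mathsf{Ball}_H(S,a)$ have the following properties.*

- *(a) $S_a$ contains $B_H(S,a/2)$, and each of its nodes is joined to $S$ by a path of length at most $2a$ in $H[S_a]$.*
- *(b) If $a\le b$, then $S_a\subseteq S_b$.*
- *(c) Each edge $e$ of $H$ is split by $S_a$ for at most $6\ell_e$ values of $a$.*

*Proof.* (a) The case $a=0$ is trivial. Otherwise the leading bit $j$ of $a$ has $q_j\ge2^j>a/2$, which gives the inclusion. For the paths, sum the bound $(1+\epsilon)q_j\le(1+\epsilon)^L2^j\le2\cdot2^j$ over the nonzero bits of $a$.

(b) Let $a<b$, let $j$ be the highest bit in which they differ, and let $A$ be the set that both runs hold before step $j$. From then on, the run for $a$ adds only nodes whose distance from $A$ is at most
$$(1+\epsilon)\sum_{i<j}q_i=q_j-1.$$
The run for $b$ adds all of $B_H(A,q_j)$ in step $j$.

(c) Let $a$ be the least radius for which $S_a$ touches $e$; if there is none, we are done. Choose an integer $m\ge0$ with $\ell_e\le2^m<2\ell_e$, and round $a$ up to a multiple $a'$ of $2^{m+1}$.

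Consider any radius $b\ge a'+2^m$. By (b), $S_{a'}$ touches $e$, and
$$S_b\supseteq S_{a'+2^m}=\mathsf{Grow}_H(S_{a'},q_m)\supseteq B_H(S_{a'},\ell_e).$$
So $S_b$ contains both endpoints of $e$. All radii that split $e$ thus lie in $[a,a'+2^m)$, and there are fewer than $3\cdot2^m<6\ell_e$ of them. ∎

### 2.2. Clustering Each Node with Constant Probability

Let $\rho:=\lfloor\mathcal D/(24L)\rfloor$. If $\rho=0$, singleton clusters satisfy Theorem 1 because $\ell_e\ge1$. Otherwise it suffices to cut each edge with probability $O(\ell_e/\rho)$. This is automatic for edges longer than $\rho$, so we delete them for the rest of this section.

One *iteration* works on the subgraph $H$ induced by the unclustered nodes.

> **(Step 1) Shift.** Each node $x$ draws an independent geometric variable $g_x$. Join a virtual source $s$ to $x$ by an edge of length $\omega_x:=11\rho\,(L+1-\min\{g_x,L\})$. Run SetSSP from $s$, and let $t$ denote the depths. Deleting $s$ from the resulting tree leaves a rooted spanning forest $F$ of $H$.
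>
> **(Step 2) Prune.** Let $\partial$ be the set of endpoints of edges of $H$ that join different trees of $F$, and let $U:=\mathsf{Grow}_H(\partial,2\rho)$. The *core* $C$ consists of the nodes whose path to their root in $F$, including both ends, avoids $U$.
>
> **(Step 3) Regrow.** Draw $a$ uniformly from $\{0,\dots,\rho-1\}$. Every component of the subgraph of $H$ induced by $\mathsf{Ball}_H(C,a)$ becomes a cluster.

Write $f_x(v):=\omega_x+d_H(x,v)$. The distance from the source satisfies
$$d(s,v)=\min_xf_x(v)\le\omega_v\le11\rho(L+1)\le\rho/\epsilon.$$
The approximation error is therefore at most $\rho$:
$$f_{\mathrm{root}(v)}(v)\le t(v)\le d(s,v)+\rho.\tag{1}$$

**Lemma 2 (Diameter).** *Every cluster has strong diameter at most $\mathcal D$.*

*Proof.* Core nodes are at distance more than $2\rho$ from $\partial$. By Lemma 1(a), the ball avoids $\partial$, so each cluster lies within a single tree of $F$.

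Within its cluster, each node reaches the core by a path of length at most $2\rho$. It can then follow $F$ to the root without leaving the core. By (1) and $\omega_x\ge11\rho$, this second path has length at most $(11L+1)\rho$. The total is at most $12L\rho\le\mathcal D/2$. ∎

**Lemma 3 (Clustering Probability).** *Every node $v$ of $H$ lies in the core with probability at least $1/4$.*

*Proof.* Consider only the component of $v$. Say that $x$ *leads* if $f_x(v)\le f_y(v)$ for all $y\ne x$, and that $x$ *wins* if $f_x(v)+11\rho\le f_y(v)$ for all $y\neq x$.

We first use the memorylessness argument of [MPX13], ignoring the cap $L$ on the geometric variables. Fix all variables except $g_x$. There is an integer $m\ge0$ such that $x$ leads exactly when $g_x\ge m$, and $x$ wins whenever $g_x\ge m+1$. Hence $\Pr[x\text{ wins}]\ge\frac12\Pr[x\text{ leads}]$. Some node always leads and at most one wins, so a winner exists with probability at least $1/2$. The cap changes some variable with probability at most $n2^{-L}\le1/4$. In the actual algorithm, a winner thus exists with probability at least $1/4$.

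Suppose that $x$ wins. Let $u$ be any node on the path from $v$ to its root. Take $w\in B_H(u,4\rho)$ and let $y:=\mathrm{root}(w)$. By (1), we have $f_y(w)\le t(w)\le t(u)+5\rho$. Also $d_H(u,v)\le t(v)-t(u)$. Therefore
$$f_y(v)\le f_y(w)+4\rho+d_H(u,v)\le t(v)+9\rho\le f_x(v)+10\rho.$$
Since $x$ wins, $y=x$. So all of $B_H(u,4\rho)$ lies in one tree.

If $u$ were in $U$, some node of $\partial$ would be within $3\rho$ of $u$. Its neighbor in a different tree would be within $4\rho$, a contradiction. Hence the path from $v$ to its root avoids $U$. ∎

### 2.3. From One Iteration to an LDD

*Proof of Theorem 1.* Run $3L$ iterations and turn the remaining nodes into singletons. Lemma 2 gives the diameter.

An edge $e$ of length at most $\rho$ can be cut in two ways. The first is that Step 3 splits it in an iteration that starts with $e$ in $H$. By Lemma 1(c), this has probability at most $6\ell_e/\rho$ in each such iteration. By Lemma 3, the expected number of such iterations is at most $\sum_{i\ge0}(3/4)^i=4$. The second is that both endpoints survive all iterations, which has probability at most $(3/4)^{3L}\le2^{-L}\le1/\rho$. Together,
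$$\Pr[e\text{ is cut}]\le25\ell_e/\rho=O(\ell_eL/\mathcal D).$$

An iteration makes at most $L+2$ SetSSP calls. A constant number of aggregations suffices to announce the roots and $a$, to find $\partial$, to find the components of $F-U$ that contain a root, and to label the clusters. ∎

## 3. Weak Separators Made of Short Paths

The separators in this section appear only in the analysis. Set $\kappa:=kL$ if $G$ is universally $k$-path separable, and $\kappa:=r^2$ if $G$ is $K_r$-minor-free.

Given $P\subseteq V$ and $R>0$, call a set $Z\subseteq P$ *$R$-heavy* if $|Z|>|P|/2$ and $Z$ has strong diameter at most $R$. Any two $R$-heavy sets intersect, so their union has strong diameter at most $2R$.

**Lemma 4 (Short Separators).** *For all $P$ and $R$, there are at most $\kappa$ paths in $G[P]$, each of length at most $2R$, that together meet every $R$-heavy set.*

The path separable case is a variant of a lemma in [DGH+25]. The minor-free case adapts the argument of Alon, Seymour, and Thomas [AST90], and is needed only for the last sentence of Theorem 2.

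*Proof for universally $k$-path separable graphs.* Give length $3R$ to all edges outside $G[P]$. Delete the path families of Definition 2 one after another. Then continue in the component that contains more than half of $P$, and stop when there is no such component. Component sizes halve, so we delete at most $kL$ paths. Each deleted path $Q$ is a shortest path in the induced subgraph $G_Q$ from which its family was deleted.

Mark a node of $Q$ if it belongs to a heavy set that is contained in $G_Q$. A heavy set is connected and contains more than half of $P$, so it stays in the current graph until a deleted path meets it. This must happen before the process stops. Thus every heavy set contains a marked node.

Any two marked nodes of $Q$ are within distance $2R$ in $G_Q$. Since $Q$ is a shortest path there, its subpath from the first to the last marked node has length at most $2R$. This subpath uses no edge of length $3R$, so it lies in $G[P]$. These subpaths prove the claim. ∎

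*Proof for $K_r$-minor-free graphs.* Consider families $A_1,\dots,A_m$, with $m\ge0$, of disjoint, connected, pairwise adjacent subsets of $P$, each a union of at most $r$ paths of length at most $2R$. Such a family forms a $K_m$ minor, so $m<r$. Choose one that meets as many heavy sets as possible and, subject to this, minimizes $m$.

Suppose it misses a heavy set $Z$, and fix $z\in Z$. By minimality, for each $i$ some heavy set $Z_i$ meets $A_i$ and no other member of the family. Take a path of length at most $2R$ from $z$ to $A_i$ within $Z\cup Z_i$, and stop it just before it first enters $A_i$. These $m$ paths, together with $z$, form a valid new member $A_{m+1}$. It meets $Z$, contradicting our choice. ∎

## 4. Low-Diameter Decompositions for $k$-Path Separable Graphs

We now prove Theorem 2. With $\kappa$ as in Section 3, we choose the parameters
$$T:=2400\kappa L^4,\qquad\lambda:=\lceil\log_2(12LT)\rceil,\qquad\rho:=\Big\lfloor\frac{\mathcal D}{4\lambda+12}\Big\rfloor,\qquad\Delta:=L^2\rho.$$
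Note that $\lambda=O(\log\kappa+\log\log n)$. As before, singletons suffice if $\rho=0$. Otherwise our goal is cut probability $O(\ell_e/\rho)$.

The algorithm maintains disjoint *pieces*, starting with the single piece $V$. It runs $12L$ *phases*, each consisting of two steps.

> **(Step 1) Divide.** Apply Theorem 1 with diameter $\Delta$, keeping the same $L$, to the subgraph induced by the unclustered nodes of each piece. The resulting parts are the new pieces.
>
> **(Step 2) Carve.** In all pieces $P$ in parallel, perform $T$ *rounds*. In each round, let $H$ be the subgraph induced by the unclustered nodes of $P$. If $H$ is nonempty, do the following.
>
> **(2a) Pick a center.** Draw nodes $u,v$ of $H$ and an integer $j\in\{0,\dots,2L^2\}$, uniformly and independently. Run SetSSP from $u$ in $H$. Let $c$ be the first node of depth at least $j\rho$ on the tree path from $u$ to $v$. If there is no such path or node, let $c:=v$.
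>
> **(2b) Remove a ball.** Draw a geometric variable $g$ and a uniform $b\in\{0,\dots,\rho-1\}$. Set $a:=\rho\,(2+\min\{g,\lambda\})+b$, and make $\mathsf{Ball}_H(\{c\},a)$ a cluster.

Nodes that are unclustered after the last phase become singletons.

We have $2\rho\le a<(\lambda+3)\rho\le\mathcal D/4$. By Lemma 1(a), each ball contains $B_H(c,\rho)$ and has strong diameter at most $\mathcal D$. It remains to bound the cut probability.

### 4.1. Balls Rarely Split an Edge

The next lemma is the usual analysis of exponential radii [Bar96, AGG+19], which Lemma 1 makes available for approximate balls. Here a ball counts as touching or splitting $e$ only if $e$ belongs to the graph $H$ of its round. In particular, each edge is touched at most once.

**Lemma 5 (Splitting Probability).** *Condition on any history up to the start of a round. The probability that a given edge $e$ is split by a ball of Step 2 in this or a later round is at most $12\ell_e/\rho$.*

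*Proof.* For every integer $a_0$,
$$\Pr[a=a_0]\le\frac{\Pr[a\ge a_0]+2^{-\lambda}}{\rho}.\tag{2}$$
Indeed, if $a_0$ arises from $g=i<\lambda$, the left side is $2^{-i-1}/\rho$, while $\Pr[a\ge a_0]\ge\Pr[g>i]=2^{-i-1}$. For any other $a_0$, the left side is at most $2^{-\lambda}/\rho$.

Consider a round with $e$ in $H$. Condition on the history, the center, and the choices in the other pieces. If the ball of radius $a_0$ splits $e$, then by Lemma 1(b) every ball of radius at least $a_0$ touches $e$. By Lemma 1(c), there are at most $6\ell_e$ such values $a_0$. Summing (2) over them gives
$$\Pr[\text{this ball splits }e]\le\frac{6\ell_e}{\rho}\Big(\Pr[\text{this ball touches }e]+2^{-\lambda}\Big).$$
Now take expectations and sum over the at most $12LT\le2^\lambda$ rounds. The touching probabilities add up to at most $1$, and so do the terms $2^{-\lambda}$. ∎

### 4.2. Pieces Shrink

Lemma 5 also tells us that the algorithm makes progress. It implies that few balls meet the separator of Lemma 4. On the other hand, each ball has a good chance of meeting the separator for as long as a large set of small diameter is left.

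**Lemma 6 (Progress).** *Condition on any history up to the start of Step 2, and fix a piece $P$. Call $Z\subseteq P$ large if $|Z|>\frac34|P|$ and $Z$ has strong diameter at most $\Delta$. The probability $p$ that some large set is entirely unclustered after the $T$ rounds is at most $1/2$.*

*Proof.* Apply Lemma 4 to $P$ with $R=4\Delta$. This gives at most $\kappa$ paths of length at most $8\Delta$. Let $X$ be the set of their nodes, and let $Y$ count the balls of these $T$ rounds that meet $X$. We bound $\mathbf E[Y]$ in two ways.

*Upper bound.* If a path meets $m$ of these balls, then at least $m-1$ of its edges have exactly one endpoint in one of them. Each such edge was split by the first ball that touched it. By Lemma 5,
$$\mathbf E[Y]\le\kappa\Big(1+\frac{12\cdot8\Delta}{\rho}\Big)\le97\kappa L^2.$$

*Lower bound.* Consider a round at whose start some large set $Z$ is unclustered.

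1. With probability at least $3/4$, we draw $u\in Z$. Then all nodes of $Z$ have depth at most $2\Delta$.
2. The nodes of depth at most $2\Delta$ whose tree path from $u$ avoids $X$ form a set of strong diameter at most $4\Delta$. This set misses $X$, so it has at most $|P|/2$ nodes. Hence at least $|P|/4$ nodes of $Z$ have a tree path that meets $X$. With probability at least $1/4$, the node $v$ is one of them. Let $x\in X$ lie on its tree path.
3. Since $t(x)\le2\Delta=2L^2\rho$, we draw $j=\lfloor t(x)/\rho\rfloor$ with probability $1/(2L^2+1)$. Then $c$ lies on the tree path from $u$ to $x$, and $t(x)-t(c)<\rho$. So the ball contains $x$.

The ball of this round therefore meets $X$ with probability at least $\frac3{16(2L^2+1)}\ge\frac1{12L^2}$. A set that is unclustered at the end was unclustered at the start of every round. So each round is of this kind with probability at least $p$, and
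$$\mathbf E[Y]\ge\frac{pT}{12L^2}.$$

Together, the two bounds give $p\le1164\,\kappa L^4/T<1/2$. ∎

### 4.3. Proof of Theorem 2

**Leftover nodes.** Fix a node $w$. Let $n_i$ be the size of its piece after Step 1 of phase $i$, or $0$ if $w$ was clustered earlier. Define $n_{12L+1}$ by imagining one more execution of Step 1.

Every new piece is an unclustered subset of an old piece and has strong diameter at most $\Delta$. By Lemma 6,
$$\mathbf E[n_{i+1}]\le\Big(\frac12\cdot\frac34+\frac12\Big)\mathbf E[n_i]=\frac78\,\mathbf E[n_i].$$
Hence $w$ is unclustered after the last phase with probability at most $n(7/8)^{12L}\le n2^{-2L}\le1/\rho$.

**Cut probability.** An edge $e$ can be cut in three ways.

- Step 1 puts its endpoints into different pieces. By Theorem 1 and a union bound over the phases, this has probability at most $12L\cdot O(\ell_eL/\Delta)=O(\ell_e/\rho)$.
- A ball of Step 2 splits it. By Lemma 5, this has probability at most $12\ell_e/\rho$.
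- Both endpoints are left over. This has probability at most $1/\rho\le\ell_e/\rho$.

The total is $O(\ell_e/\rho)=O(\ell_e\lambda/\mathcal D)$, as required.

**Complexity.** Each piece $P$ is connected, so we can aggregate over it throughout its phase, with clustered nodes acting as relays. Its node of smallest identifier makes and announces the random choices. To draw a uniform node of $H$, it counts the nodes of $H$, draws a rank, and finds the identifier of that rank by binary search. This takes $O(L)$ aggregations.

To find $c$, mark the tree edges whose endpoints both have depth at least $j\rho$. Then $c$ is the node of least depth in the component of $v$.

A round thus takes $O(L)$ aggregations and at most $L+1$ SetSSP calls. The $12LT$ rounds dominate the cost of Step 1, so the algorithm makes $O(\kappa L^6)$ calls in total. Substituting $\kappa=kL$ or $\kappa=r^2$ proves Theorem 2. ∎
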